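# Reversing the Kelvin–Helmholtz Instability: Global Exact Controllability of Analytic Periodic Vortex Sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a periodic inviscid vortex sheet governed by the Birkhoff–Rott equation, without linearization, truncation or regularization. The actuators are sinks/sources distributed along two horizontal lines, with zero net flux on each line. We consider embedded sheets that lie between these lines, have the same circulation per period, and are real-analytic in the circulation parameter. We prove that one such sheet can be steered exactly to another, in any prescribed time and by smooth controls, if and only if the two have the same mean height. There is no smallness assumption and no lower bound on the width of analyticity. The effect is nonlinear, since the linearized equation has arbitrarily small analytic states that cannot be brought to rest. We also show that sufficiently dense finite arrays of point actuators perform the same transfer approximately, in a short time. The controls are open-loop, and we do not estimate their size.

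**Keywords:** Vortex instability, Instability control, Shear layers, Exact controllability

## 1. Introduction

A thin shear layer amplifies disturbances through the Kelvin–Helmholtz instability and then rolls up. A basic question of flow control is how far this process can be undone by actuators placed away from the layer. We address it for the most unstable model of a shear layer, the inviscid vortex sheet.

The sheet obeys the Birkhoff–Rott equation, whose growth rates increase linearly with the wavenumber. The Cauchy problem is ill-posed in Sobolev spaces, but it is locally solvable for analytic data (Sulem et al. 1981). Analytic sheets are the natural states, because sufficiently regular solutions are analytic at interior times (Lebeau 2002; Wu 2006). Their evolution is tied to singularities in the complexified circulation parameter, which move towards the real axis (Moore 1979; Caflisch & Orellana 1986).

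The closest earlier work is that of Protas & Sakajo (2018), whose set-up we adopt. They linearized the equation about the flat sheet and truncated it to wavenumbers $n\le N$. They showed that the resulting system is controllable by $N_c>N$ equispaced pairs of sinks/sources in generic position, and inferred controllability by continuous distributions as $N\to\infty$. Their evidence for the nonlinear equation is numerical.

For other ideal flows, Coron (1996) proved controllability of the Euler equations by the return method. Glass & Horsin (2010) obtained approximate control of material curves and vortex patches; see also Horsin & Kavian (2017). Point vortices can be controlled exactly (Dorsz & Glass 2022; Ammari, Hmidi & Yang 2026), as can small gravity–capillary waves (Alazard, Baldi & Han-Kwan 2018). Krstic (2026) stabilized a linearized viscous interface from a wall. Laurent, Rivas & Rosier (2025) proved local exact controllability in analytic classes for a family of one-dimensional equations. We know of no earlier controllability theorem for the nonlinear Birkhoff–Rott equation.

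Our goal is to prove such a theorem globally. With continuous distributions of actuators, the mean height is the only obstruction to joining two embedded analytic sheets exactly, in any time (Theorem 2). The idea is to stretch the sheet so that some of its complex singularities are carried beyond the actuators, where they can be cancelled. We describe the model in §2 and state the results in §3. The analytical tools are collected in §4, the controls are constructed in §5, and §6 contains a discussion. An auxiliary existence lemma is proved in the appendix.

## 2. Inviscid Vortex Sheets

Let $\mathcal C=\mathbb C/2\pi\mathbb Z$, with flat distance $d$. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$, $S_\rho=\{w\in\mathcal C:|\Im w|<\rho\}$ and $I(\gamma)=\gamma$. All parameterizations $z$ have the form $I$ plus a periodic function, and injectivity always refers to maps into $\mathcal C$. We write $h^*(\gamma)=\overline{h(\bar\gamma)}$, which is the complex conjugate of $h$ when $\gamma$ is real.

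A *sheet* is an injective real-analytic map $z=x+iy$ on $\mathbb T$ with $z_\gamma\ne0$. It need not be a graph. The parameter $\gamma$ is the circulation, so the strength $1/|z_\gamma|$ has one sign but need not be uniform. A *family of sheets* $z(\theta)$ is always assumed to be holomorphic on a common strip $S_\rho$, and $C^1$ in $\theta$ for the supremum norm on that strip. Solutions are understood to be such families.

The Birkhoff–Rott equation is
$$\partial_tz^*=V[z],\qquad V[z](\gamma)=\frac1{4\pi i}\,\mathrm{pv}\!\int_{\mathbb T}\cot\frac{z(\gamma)-z(\gamma')}2\,d\gamma'. \tag{1}$$
The flat sheets $I+\text{const}$ are equilibria. The velocity induced by a sheet is holomorphic off the sheet and tends to $\mp\frac12$ as $\Im w\to\pm\infty$. Since $V[z]$ is the average of its two boundary values, Cauchy's theorem gives
$$\int_{\mathbb T}V[z]\,z_\gamma\,d\gamma=0. \tag{2}$$

The *mean height* of a sheet is $m(z)=\frac1{2\pi}\int_{\mathbb T}y\,x_\gamma\,d\gamma$. For any line $y=y_-$ below the sheet, $2\pi(m-y_-)$ is the area between the two. Along a family,
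$$2\pi\frac{dm}{d\theta}=-\Im\int_{\mathbb T}\partial_\theta z^*\,z_\gamma\,d\gamma. \tag{3}$$
We call the family *balanced* if the complex integral in (3) vanishes for all $\theta$. Any family $Y$ is made balanced by a translation $Y+\psi(\theta)$, where
$$2\pi\overline{\psi'}=-\int_{\mathbb T}\partial_\theta Y^*\,Y_\gamma\,d\gamma,\qquad\psi(0)=0. \tag{4}$$
By (3), $\Im\psi(\theta)=m(Y(0))-m(Y(\theta))$.

### 2.1 Kelvin–Helmholtz Instability

For $z=I+\zeta$, the linearization of (1) is
$$\partial_t\zeta^*=\frac i2\sum_n|n|\hat\zeta_ne^{in\gamma}$$
(Protas & Sakajo 2018, §2.1). The combinations $u_n^\pm=\hat\zeta_n\mp i\overline{\hat\zeta_{-n}}$, $n\ge1$, evolve like $e^{\pm nt/2}$.

### 2.2 Actuation

The actuators lie on the lines $y=\pm b$. As in Protas & Sakajo (2018), no boundary condition is imposed on these lines. With real source densities $q_\pm(t,a)$, the controlled equation is
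$$\partial_tz^*=V[z]+f(t,z),\qquad f(t,w)=\frac1{4\pi}\sum_\pm\int_{\mathbb T}q_\pm(t,a)\cot\frac{w-a\mp ib}2\,da, \tag{5}$$
subject to the flux constraints
$$\int_{\mathbb T}q_+\,da=\int_{\mathbb T}q_-\,da=0. \tag{6}$$
Point actuators correspond to sums of Dirac masses. Expanding the cotangents gives, for $w\in S_b$,
$$f(t,w)=i\sum_{n\ge1}e^{-nb}\left[\hat q_+(t,-n)e^{-inw}-\hat q_-(t,n)e^{inw}\right]. \tag{7}$$

Thus $f$ has zero mean over $\mathbb T$. Conversely, suppose that $f(t,w)$ is smooth, has zero mean, and is holomorphic in $w$ on a strip wider than $S_b$. Then (7) determines real densities $q_\pm$ that are smooth, analytic in $a$, and satisfy (6). Using vortices in place of sources only multiplies $f$ by $-i$, so they generate the same fields.

By (2) and Cauchy's theorem, every solution of (5)–(6) in $S_b$ is balanced. In particular, **its mean height is conserved**.

## 3. Control-Oriented Characterization of the System

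### 3.1 The Linearized System

By (7), the linearization of (5) is
$$\frac{du_n^\pm}{dt}=\pm\frac n2u_n^\pm-e^{-nb}\left(i\hat q_+(t,n)\pm\hat q_-(t,n)\right),\qquad n\ge1. \tag{8}$$
Its truncations need very few actuators, but their controllability does not pass to the limit.

**Proposition 1.** *Let $T>0$.*

*(a) Place two sinks/sources on each line, at $a=0$ and $a=a_*$, with $a_*/2\pi$ irrational. Under (6), the truncation of (8) to $n\le N$ is controllable for every $N$.*

*(b) If $q_\pm\in L^1((0,T)\times\mathbb T)$ steer (8) to zero at time $T$, then $u_n^+(0)=O(e^{-nb})$.*

*(c) Finitely many fixed point actuators with integrable intensities cannot steer a nonconstant trigonometric polynomial to zero at time $T$.*

*Proof.* (a) With intensities $(Q_\pm,-Q_\pm)$, the input in (8) is
$$-\frac{e^{-nb}}{2\pi}(1-e^{-ina_*})(iQ_+\pm Q_-).$$
It maps $(Q_+,Q_-)\in\mathbb R^2$ onto $\mathbb C$, which is the eigenspace of $\pm n/2$. These eigenvalues are distinct, so the Hautus rank test is satisfied.

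(b) The condition $u_n^\pm(T)=0$ reads
$$e^{nb}u_n^\pm(0)=\int_0^Te^{\mp nt/2}\left(i\hat q_+(t,n)\pm\hat q_-(t,n)\right)dt.$$
For the upper sign, the right-hand side is bounded in $n$.

(c) For actuators at abscissae $a_k$, the right-hand side above equals $\int\lambda^nd\mu^\pm(\lambda)$. Here $\mu^\pm$ is a finite measure on the radial segments $\lambda=e^{\mp t/2-ia_k}$, $0\le t\le T$. Their union avoids $0$, has empty interior and has connected complement. By Mergelyan's theorem, polynomials are dense in the continuous functions on it. If the moments vanish for $n>N$, then $\lambda^{N+1}\mu^\pm=0$. Hence $\mu^\pm=0$, and all $u_n^\pm(0)$ vanish. ∎

For example, by (b) no nonzero multiple of $\sum_{n\ge1}e^{-nb/2}e^{in\gamma}$ can be steered to zero in the linearized system.

### 3.2 The Nonlinear System

The nonlinear equation has no such threshold of analyticity. Fix a layer $\Lambda=\{y_-<\Im w<y_+\}\subset S_b$.

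**Theorem 2.** *Let $T>0$, and let $z_0,z_1$ be embedded real-analytic sheets in $\Lambda$. The following are equivalent.*

*(i) $m(z_0)=m(z_1)$.*

*(ii) There are real densities $q_\pm\in C^\infty([0,T]\times\mathbb T)$, analytic in $a$ and satisfying (6), and a solution of (5) that stays in $\Lambda$, such that*
$$z(0,\gamma)=z_0(\gamma),\qquad z(T,\gamma)=z_1(\gamma)\qquad\text{for all }\gamma.$$

*The same holds with distributions of vortices in place of sinks/sources.*

Both the shape of the sheet and its distribution of circulation are therefore prescribed exactly. For the finite arrays of Protas & Sakajo (2018) we obtain an approximate version.

**Corollary 3.** *In the setting of Theorem 2, assume (i), and let $\varepsilon>0$ and $k\in\mathbb N$. There are $\tau\in(0,T]$ and $N_0$ with the following property. For every $N_c\ge N_0$, two arrays of $N_c$ equispaced point sinks/sources, aligned or staggered, steer $z_0$ in time $\tau$ to a sheet within $\varepsilon$ of $z_1$ in $C^k$. The intensities are smooth and satisfy (6).*

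### 3.3 Formulation of the Steering Problem

We have already seen that (ii) implies (i). For the converse, translate vertically so that $m(z_0)=m(z_1)=0$, and put $B=2b$. Then $y_-<0<y_+$, and $S_B$ contains $\Lambda$ and both translated actuator lines.

Call a field $f\in C^\infty([0,\tau]\times S_B)$ *admissible* if it is holomorphic in $w$, has zero mean, and vanishes to infinite order at $t=0$ and $t=\tau$. Admissible fields can be concatenated. By §2.2, they are generated by densities of the required kind.

If $z$ solves (5), then $z^*(T-t)$ solves (5) with the field $-f^*(T-t,\cdot)$. It therefore suffices to prove the following statement.

> **(F)** Every sheet in $\Lambda$ with $m=0$ can be steered to $I$ within $\Lambda$, by an admissible field, in an arbitrarily short time.

Indeed, we apply (F) to $z_0$, and to $z_1^*$ in the reflected layer. We then reverse the second motion and rest at $I$ in between.

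## 4. Analytical Approach

We fix a smooth function $\beta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

### 4.1 Complex Domains

A *domain* is a bounded open set $D\subset\mathcal C$ that contains $\mathbb T$ and is invariant under conjugation. Put
$$D_s=\{\gamma:d(\gamma,\mathcal C\setminus D)>s\}.$$
For holomorphic $h$, let $|h|_D=\sup_D|h|$. Let $\|h\|_D$ be $|h|_D$ plus the Lipschitz constant of $h$ on $D$ with respect to $d$. This is an algebra norm, invariant under $h\mapsto h^*$. When $D$ is understood, we write $|h|_s$ and $\|h\|_s$ for the norms on $D_s$. For $0<\delta\le1$,
$$\|h\|_{s+\delta}\le5\delta^{-1}|h|_s. \tag{9}$$
This follows from Cauchy's estimate for pairs of points closer than $\delta/2$, and from the supremum bound for the other pairs.

A *chart* $(D,X)$ is a domain together with a map $X$ that is holomorphic and injective near $\overline D$, with $X(\mathbb T)\subset\Lambda$. A *path of charts* $(D,X_\theta)$, $0\le\theta\le1$, has these properties on a common neighbourhood of $\overline D$, and is $C^1$ in $\theta$ for the supremum norm there.

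**Lemma 4.** *Let $(D,X)$ be a chart, and let $0<\sigma\le1$ satisfy $\overline{S_\sigma}\subset D_\sigma$. There are $r,c,C>0$ such that the following holds whenever $0\le s\le\sigma$ and $\|z-X\|_s,\|\tilde z-X\|_s\le r$. The map $z$ restricts to a sheet in $\Lambda$, the function $V[z]$ extends holomorphically to $D_s$, and*
$$d(z(\gamma),z(\gamma'))\ge c\,d(\gamma,\gamma')\ \text{ on }D_s,\qquad|V[z]|_s\le C,\qquad|V[z]-V[\tilde z]|_s\le C\|z-\tilde z\|_s.$$
*The constants can be chosen uniformly along a path of charts.*

*Proof.* By compactness, $X$ is bi-Lipschitz on $\overline D$, uniformly along a path. This gives the first inequality for small $r$. Since $\mathrm{pv}\int_{\mathbb T}\cot\frac{\gamma-\gamma'}2d\gamma'=0$ for real $\gamma$, we have
$$V[z](\gamma)=\frac1{4\pi i}\int_{\mathbb T}\left[\cot\frac{z(\gamma)-z(\gamma')}2-\frac1{z_\gamma(\gamma)}\cot\frac{\gamma-\gamma'}2\right]d\gamma'. \tag{10}$$
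The singularity at $\gamma'=\gamma$ is removable, so (10) is holomorphic on $D_s$.

Where $|\Im\gamma|\ge\sigma$, the arguments of both cotangents stay a fixed distance from their poles, and $|z_\gamma|\ge c$. The same is true along the segment from $z$ to $\tilde z$. Both bounds follow at these points, and the maximum principle extends them to $S_\sigma$. ∎

We use the following quantitative form of the abstract Cauchy–Kovalevskaya theorem of Nirenberg (1972) and Nishida (1977). It is proved in the appendix.

**Lemma 5.** *Suppose that, for $s_0\le s<s'\le s_0+\delta$, the map $F$ is continuous from $[0,\tau]\times\{\|u\|_s\le R\}$ to the space with norm $\|\cdot\|_{s'}$, and that*
$$\|F(t,u)-F(t,\tilde u)\|_{s'}\le\frac L{s'-s}\|u-\tilde u\|_s,\qquad\|F(t,0)\|_{s_0}\le M.$$
*If $64L\tau\le\delta$ and $8M\tau\le R$, then $u'=F(t,u)$, $u(0)=0$, has a $C^1$ solution on $[0,\tau]$ with $\|u(t)\|_{s_0+\delta}\le8M\tau$.*

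### 4.2 Fast Tracking

When the actuation is fast, the self-induced velocity is a small perturbation. This time scaling comes from the return method (Coron 1996).

**Lemma 6.** *Let $(D,X_\theta)$ be a path of charts, let $D'\Subset D$, and let $\varepsilon>0$. There is $\eta>0$ with the following property. Let $g(\theta,w)$ be continuous, and holomorphic in $w$, on an open set containing all the sets $X_\theta(D)$. Assume that*
$$0<\tau\le\eta,\qquad|z^0-X_0|_D\le\eta,\qquad\sup_\theta|g(\theta,X_\theta)-\partial_\theta X_\theta^*|_D\le\eta.$$
*Then the equation $\partial_tz^*=V[z]+f(t,z)$ with $f=\tau^{-1}\beta'(t/\tau)\,g(\beta(t/\tau),w)$ has a solution in $\Lambda$ on $[0,\tau]$, starting at $z^0$, with $|z(t)-X_{\beta(t/\tau)}|_{D'}\le\varepsilon$.*

*Proof.* Take $\sigma$ and $r$ as in Lemma 4, with $D'\subset D_\sigma$. Decrease $r$ so that $X_\theta(D)$ contains the disc of radius $2r$ about each point of $X_\theta(D_{\sigma/4})$.

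For $\eta\le1$, the hypothesis bounds $g(\theta,\cdot)$ on $X_\theta(D)$ independently of $g$. By Cauchy's estimates, $(\gamma,\xi)\mapsto\partial_wg(\theta,X_\theta(\gamma)+\xi)$ is uniformly bounded and Lipschitz on $D_{\sigma/2}\times\{|\xi|\le r\}$. The mean value formula and the algebra property then give
$$\|g(\theta,X_\theta+v)-g(\theta,X_\theta+\tilde v)\|_s\le C\|v-\tilde v\|_s$$
for $\sigma/2\le s\le\sigma$ and $\|v\|_s,\|\tilde v\|_s\le r$.

Put $t'=t/\tau$, $\theta=\beta(t')$ and $v=z-X_\theta$. The equation becomes $\partial_{t'}v=H(t',v)$, where
$$H^*=\tau V[X_\theta+v]+\beta'(t')\left(g(\theta,X_\theta+v)-\partial_\theta X_\theta^*\right).$$
By Lemma 4 and (9), for $\sigma/2\le s<s'\le\sigma$,
$$\|H(t',v)-H(t',\tilde v)\|_{s'}\le C_1\Big(1+\frac\tau{s'-s}\Big)\|v-\tilde v\|_s,\qquad\|H(t',0)\|_{\sigma/2}\le C_1\eta.$$

Fix an integer $n\ge128C_1$. Put $\delta=\sigma/(4n)$ and $s_j=\sigma/2+2j\delta$, and require $\eta\le\delta$. Suppose that $\|v(j/n)\|_{s_j}\le A_j\le r/2$. Apply Lemma 5 to $v-v(j/n)$, for a time $1/n$, on the range $[s_j+\delta,s_{j+1}]$, with
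$$R=r/2,\qquad L=2C_1\delta,\qquad M=C_1(\eta+2A_j).$$
This continues $v$ to $t'=(j+1)/n$, with $\|v\|_{s_{j+1}}\le A_{j+1}:=2A_j+\eta$. We may take $A_0=10\eta/\sigma$, so $A_n=O(\eta)$. For small $\eta$, all $n$ steps are allowed and the conclusion follows. ∎

For two charts we write
$$(D,X)\rightsquigarrow(D',X')$$
if for every $\varepsilon>0$ there is $\eta>0$ with the following property. Every $z^0$ with $|z^0-X|_D\le\eta$ can be steered within $\Lambda$, by an admissible field and in time at most $\varepsilon$, to a sheet $z^1$ that extends holomorphically to $D'$ with $|z^1-X'|_{D'}\le\varepsilon$. This relation is transitive.

## 5. Construction of the Controls

We first make the sheet almost flat in a narrow complex strip (§5.1). We then widen that strip until it reaches beyond the actuators (§§5.2–5.3), and finally remove the remaining error (§5.4).

### 5.1 Approximate Flattening

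The next lemma follows the use of Runge's theorem by Glass & Horsin (2010) and Horsin & Kavian (2017).

**Lemma 7.** *Let $X_\theta$, $0\le\theta\le1$, be a balanced family of sheets in $\Lambda$. For all small $\rho$, it is a path of charts on $S_\rho$. For each $\eta>0$, there is a trigonometric polynomial $g(\theta,w)$ in $w$, with zero mean and smooth coefficients, such that $|g(\theta,X_\theta)-\partial_\theta X_\theta^*|_{S_\rho}<\eta$ for all $\theta$.*

*Proof.* Injectivity on a common strip follows from compactness. For fixed $\theta$, the function $\partial_\theta X_\theta^*\circ X_\theta^{-1}$ is holomorphic near the closed annulus $X_\theta(\overline{S_\rho})$. Runge's theorem in the variable $e^{iw}$ approximates it there uniformly by trigonometric polynomials.

The means of these polynomials can be computed along $X_\theta(\mathbb T)$. They tend to zero because the family is balanced, so they can be dropped. The resulting inequality persists for nearby values of $\theta$, and a finite partition of unity in $\theta$ gives $g$. ∎

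**Lemma 8.** *If $z_0$ is a sheet in $\Lambda$ with $m(z_0)=0$, then $(S_{2\rho},z_0)\rightsquigarrow(S_\rho,I+x_0)$ for some $\rho>0$ and $x_0\in\mathbb R$.*

*Proof.* The region between the sheet and the line $y=y_+$ is an annulus with analytic boundary. It is the image of some $\{0<\Im\xi<\mu\}\subset\mathcal C$ under a conformal map $\Phi$ that extends conformally across the boundary and takes $\mathbb T$ to the sheet. Thus $z_0=\Phi\circ\varphi$, where $\varphi$ is an increasing analytic diffeomorphism of $\mathbb T$.

The sheets $Z_\theta=\Phi(\varphi+i\mu\theta)$ have $m(Z_\theta)>0$ for $0<\theta\le1$. Compress them vertically towards the line $y=y_-$ by the factor $-y_-/(m(Z_\theta)-y_-)$. This gives sheets in $\Lambda$ of mean height zero, jointly analytic in $(\theta,\gamma)$. The first is $z_0$. The last is real-valued and increasing, and we join it to $I$ by linear interpolation.

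Reparameterize the two pieces with $\beta$, concatenate them, and apply (4). The translation is real because the mean height is constant. We obtain a balanced family from $z_0$ to some $I+x_0$, to which Lemmas 7 and 6 apply. ∎

### 5.2 Removal of Singularities Beyond the Actuators

This is the central step. It enlarges the domain of holomorphy by any set whose image lies outside $\overline{S_B}$.

**Proposition 9.** *Let $(E,X)$ be a chart and let $D\subset E$ be a domain. Suppose that $|\Im X|>B$ on $G=\overline{E\setminus D}$. Then $(D,X)\rightsquigarrow(E',X)$ for every domain $E'\Subset E$.*

The proof uses the classical separation of singularities (Aronszajn 1935). Its iteration is analogous to the nonlinear splitting lemma of Forstnerič (2003), and it runs on shrinking time intervals as in Lebeau & Robbiano (1995).

*Proof.* If $G$ is empty, Lemma 6 with $g=0$ applies. Otherwise choose $\sigma\le1$ such that $\overline{S_\sigma}\subset D_\sigma$, $E'\subset E_\sigma$, and $|\Im X|\ge B+2\sigma$ at all points of $E$ within distance $\sigma$ of $G$. Take $r\le\sigma$ and $c\le1$ from Lemma 4, valid for both $D$ and $E$.

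Consider a state $Y^0+e$ with
$$\|Y^0-X\|_{E_s}\le r/4,\qquad|e|_{D_s}\le\alpha.$$
The part $Y^0$ is holomorphic on the larger domain, and $e$ is the error to be removed. Let the parameters satisfy
$$s+8\delta\le\sigma,\qquad\alpha\le\tau\le\kappa\delta^8,$$
where $\kappa$ is small. The constants $C$ below are independent of $Y^0,e,s,\delta,\alpha,\tau$ and $\kappa$.

*Step 1: splitting the error.* Put $K_1=G$ and $K_2=\mathcal C\setminus E$, so that $K_1\cup K_2=\mathcal C\setminus D$. Choose smooth cutoffs $0\le\chi_j\le1$ with $|\nabla\chi_j|\le C/\delta$, such that

- $\chi_j=0$ where $d(\cdot,K_j)\le s+\delta$;
- $\chi_j=1$ where $d(\cdot,K_j)\ge s+2\delta$.

Then $\chi_1\chi_2$ has compact support in $D_s$. Define
$$P_j(w)=\frac1{2\pi}\iint e^*(\xi)\,\chi_{3-j}(\xi)\,\bar\partial\chi_j(\xi)\,Y^0_\gamma(\xi)\cot\frac{w-Y^0(\xi)}2\,dA(\xi),\qquad j=1,2.$$
Since $Y^0$ is injective, the kernel $\frac12Y^0_\gamma(\xi)\cot\frac{Y^0(\gamma)-Y^0(\xi)}2$ has a single pole in $\xi$, with principal part $(\gamma-\xi)^{-1}$. The Cauchy–Pompeiu formula applied to $\chi_1\chi_2e^*$ gives
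$$e^*=P_1\circ Y^0+P_2\circ Y^0\qquad\text{on }D_{s+2\delta}.$$

The integrand of $P_j$ is supported within distance $s+2\delta$ of $K_j$. For $j=1$, we have $|\Im Y^0|\ge B+\sigma$ on this support. Hence $P_1$ is holomorphic on $S_B$. Let $p_0$ be its mean over $\mathbb T$, and put
$$g=P_1-p_0,\qquad h=P_2\circ Y^0+p_0.$$
The lower bound in Lemma 4 shows that $h$ is holomorphic on $E_{s+2\delta}$, and that
$$|g|_{S_B}\le C\delta^{-1}\alpha,\qquad|h|_{E_{s+3\delta}}\le C\delta^{-2}\alpha. \tag{11}$$
It also shows that $|g|\le C\delta^{-2}\alpha$ within distance $c\delta/2$ of $Y^0(D_{s+3\delta})$. Therefore
$$|g'|\le C\delta^{-3}\alpha\quad\text{within distance }c\delta/4\text{ of }Y^0(D_{s+3\delta}). \tag{12}$$
With $p=(g\circ Y^0)^*$, the state equals $(Y^0+h^*)+p$, and by (9),
$$\|h^*\|_{E_{s+4\delta}}+\|p\|_{D_{s+4\delta}}\le C\delta^{-3}\alpha.$$

*Step 2: one control pulse.* Let $Y(t)$ solve the uncontrolled equation (1) with $Y(0)=Y^0+h^*$. To construct it, apply Lemma 5 to $Y-Y(0)$ on the domains $E_{s'}$, $s+5\delta\le s'\le s+6\delta$, with $R=r/4$, $L=C$ and $M=C/\delta$. For small $\kappa$, it exists on $[0,\tau]$ and satisfies
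$$\|Y(t)-Y^0\|_{E_{s+6\delta}}\le C\delta^{-3}\tau. \tag{13}$$

Now use the admissible field $f=-\tau^{-1}\beta'(t/\tau)g(w)$. We seek the solution in the form
$$z=Y(t)+(1-\beta(t/\tau))p+v(t),\qquad v(0)=0.$$
Since $p^*=g\circ Y^0$, equation (5) becomes
$$\partial_tv^*=V[z]-V[Y]-\tau^{-1}\beta'(t/\tau)\left(g\circ z-g\circ Y^0\right). \tag{14}$$

We solve (14) on the domains $D_{s'}$, $s+7\delta\le s'\le s+8\delta$, with $R=\min(c,r)\delta/8$. For $v$ in this ball,
$$\|z-Y^0\|_{D_{s'}}\le C\delta^{-3}\tau+R\le2R,$$
so Lemma 4 and (12) both apply. Together with (9), they give
$$L=C(1+\delta^{-3}\alpha/\tau)\le C\delta^{-3}.$$
At $v=0$, the right-hand side of (14) is bounded on $D_{s+6\delta}$ by
$$C\delta^{-3}\alpha+C\tau^{-1}(\delta^{-3}\alpha)(\delta^{-3}\tau)\le C\delta^{-6}\alpha.$$
By (9), we may take $M=C\delta^{-7}\alpha$. Both conditions of Lemma 5 hold for small $\kappa$, and it yields $\|v\|_{D_{s+8\delta}}\le C\delta^{-7}\tau\alpha$.

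In summary, for $0\le t\le\tau$,
$$\|Y(t)-Y^0\|_{E_{s+8\delta}}\le C\kappa\delta,\qquad\|z(t)-Y(t)\|_{D_{s+8\delta}}\le C\delta^{-3}\alpha, \tag{15}$$
and at the end of the pulse,
$$|z(\tau)-Y(\tau)|_{D_{s+8\delta}}\le C\kappa\delta\,\alpha. \tag{16}$$

*Step 3: iteration.* Given $\varepsilon>0$, fix $\kappa\le\varepsilon$ so small that Step 2 applies and $C\kappa\le\min(2^{-8},r/4,\varepsilon)$. For $j\ge0$ put
$$\delta_j=2^{-j-4}\sigma,\qquad s_j=8\sum_{i<j}\delta_i,\qquad\tau_j=\kappa\delta_j^8,\qquad\alpha_0=\tau_0,\qquad\alpha_{j+1}=2^{-8}\delta_j\alpha_j.$$
Then $s_j\uparrow\sigma$, $\alpha_j\le\tau_j$ and $\alpha_j\le2^{-j^2/2}$.

Take $\eta=\alpha_0$, and start with $Y^0=X$ and $e=z^0-X$. After each pulse, take $Y(\tau_j)$ as the new $Y^0$ and $z(\tau_j)-Y(\tau_j)$ as the new $e$. By (15) and (16), the hypotheses hold at every step. The total time is $t_\infty=\sum_j\tau_j\le\varepsilon$.

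By (15), the successive maps $Y^0$ converge in $\|\cdot\|_{E_\sigma}$ to a limit $z^1$ with $|z^1-X|_{E'}\le\varepsilon$. Moreover, $\|z(t)-z^1\|_{D_\sigma}\to0$ as $t\to t_\infty$.

During the $j$th pulse, (11) gives
$$|\partial_t^nf|_{S_B}\le C_n\tau_j^{-n-1}\delta_j^{-1}\alpha_j,$$
which tends to zero for every $n$. The concatenated field is therefore admissible on $[0,t_\infty]$. Likewise, $|f(t,z)|_{D_\sigma}\le C\tau_j^{-1}\delta_j^{-2}\alpha_j\to0$. The equation then shows that $z$ is $C^1$ up to $t_\infty$, where it equals $z^1$. ∎

### 5.3 Widening the Strip of Analyticity

Near $X=I$, Proposition 9 gives nothing when the strip is narrow, because the singularities lie between the actuator lines. We expose them a few at a time by moving the circulation along the flat sheet.

**Proposition 10.** *For every $\rho>0$, we have $(S_\rho,I)\rightsquigarrow(S_{B+2},I)$.*

*Proof.* Put $\omega=e^{i\gamma}$. A *body* is a compact convex subset $K$ of the open unit disc with $0$ in its interior. It defines the domain
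$$D(K)=\{\gamma:e^{i\gamma}\notin K,\ e^{i\bar\gamma}\notin K\}.$$
For $\lambda>1$ close to $1$, we have $D(\lambda K)\Subset D(K)$. Call $K$ *attainable* if $(S_\rho,I)\rightsquigarrow(D(\lambda K),I)$ for all such $\lambda$. The disc $K_0=\{|\omega|\le e^{-\rho}\}$ is attainable, by Lemma 6 with $g=0$. Any body containing an attainable body is attainable.

*Step 1: Möbius motions.* For $p\in K$, use principal logarithms to define
$$X_p(\gamma)=\gamma-i\log(1-p/\omega)+i\log(1-\bar p\omega),\qquad\text{so that}\qquad e^{iX_p}=\frac{\omega-p}{1-\bar p\omega}.$$
Since $K$ contains the segment $[0,p]$, the map $X_p$ is holomorphic and injective on $D(K)$. It satisfies $X_p^*=X_p$ and maps $\mathbb T$ onto itself. Differentiation gives
$$\partial_\theta X_{\theta p}^*=g(\theta,X_{\theta p}),\qquad g(\theta,w)=\frac{i\left(pe^{-iw}-\bar pe^{iw}\right)}{1-\theta^2|p|^2}.$$
This field is entire and has zero mean. Lemma 6 therefore lets us pass from $I$ to $X_p$, or back, with an arbitrarily small loss of domain.

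Put $\ell=e^{-B}(1-e^{-\rho})$. For $p\in K_0$,
$$|\omega|\le1,\quad|\omega-p|<\ell\quad\Longrightarrow\quad\Im X_p>B. \tag{17}$$

*Step 2: removing a small piece.* Let $K'\subsetneq K\subset K_0$ be bodies. Suppose that $K$ is attainable and that $K\setminus K'$ has diameter less than $\ell$. We claim that $K'$ is attainable.

Since $K$ is connected, there is a point $p\in K'\cap\overline{K\setminus K'}$. For $\lambda$ close to $1$, the closure of $\lambda^2(K\setminus K')$ satisfies the hypothesis of (17). By symmetry, $|\Im X_p|>B$ on the closure of $D(\lambda^2K')\setminus D(\lambda^2K)$. Hence
$$(S_\rho,I)\rightsquigarrow(D(\lambda K),I)\rightsquigarrow(D(\lambda^2K),X_p)\rightsquigarrow(D(\lambda^3K'),X_p)\rightsquigarrow(D(\lambda^4K'),I).$$
The second and fourth arrows come from Step 1, and the third is Proposition 9. This proves the claim.

*Step 3: finitely many pieces suffice.* Put $R_*=e^{-B-3}$, and fix $0<\nu<\min(\ell^2/8,R_*/2)$. Suppose that the disc of radius $R\in[R_*,e^{-\rho}]$ is attainable. Its caps $\{\Re(e^{-i\phi}\omega)>R-\nu\}$ have diameter at most $2\sqrt{2\nu}<\ell$. Finitely many of them cover the annulus $R-\nu/2\le|\omega|\le R$.

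Removing these caps one at a time leaves a body at each stage. By Step 2, the disc of radius $R-\nu/2$ is attainable. After finitely many repetitions, the disc of radius $R_*$ is attainable, which proves the proposition. ∎

### 5.4 Exact Arrival

**Lemma 11.** *For each $\tau_0>0$ there is $\eta>0$ with the following property. If $|z^0-I|_{S_{B+2}}\le\eta$ and $m(z^0)=0$, then $z^0$ can be steered to any prescribed $I+x_1$, $x_1\in\mathbb R$, within $\Lambda$, by an admissible field and in time at most $\tau_0$.*

*Proof.* Fix $r\le1/8$ with $\overline{S_{2r}}\subset\Lambda$. By Lemma 6 with $g=0$, and by (9), for small $\eta$ the uncontrolled solution $Z(t)$ starting at $z^0$ exists on an interval $[0,\tau]$ with $2\tau\le\tau_0$, and $\|Z(t)-I\|_{S_{B+1}}\le r$. Repeated differentiation of (1), using (10), shows that $Z$ is smooth in time. Define
$$Y(t)=\begin{cases}I+(1-\beta(t/\tau))(Z(t)-I),&0\le t\le\tau,\\ \gamma+A(t)\sin(\gamma-\Omega t),&\tau\le t\le2\tau.\end{cases}$$
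Here $\Omega\in\mathbb R$, and $A\in C_c^\infty(\tau,2\tau)$ is real, not identically zero, and so small that $\|Y-I\|_{S_{B+1}}\le r$.

Let $z=Y+\psi$ be the balanced family given by (4). Then $|\Im\psi|=|m(Y)|\le r$, so $z$ stays in $\Lambda$. The number $\psi(\tau)$ is real, and (4) gives $\psi'=\Omega A^2/2$ on $[\tau,2\tau]$. We choose $\Omega$ so that $\psi(2\tau)=x_1$.

The map $z(t)$ is injective on $S_{B+1}$. Its image contains $S_B$, because for $w\in S_B$ the map $\gamma\mapsto w-(z(t,\gamma)-\gamma)$ is a contraction of the strip $|\Im\gamma|\le B+\frac12$ in $\mathbb C$. Hence
$$f(t,\cdot)=\left(\partial_tz^*-V[z]\right)\circ z(t)^{-1}$$
is smooth, and holomorphic on $S_B$. It has zero mean, by (2) and because $z$ is balanced. It vanishes near $t=0$, where $z=Z$, and near $t=2\tau$, where $z=I+x_1$. Thus $f$ is admissible and $z$ solves (5). ∎

### 5.5 Proofs of the Main Results

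*Proof of Theorem 2.* By §3.3, it suffices to prove (F). Lemma 8 and Proposition 10, the latter translated horizontally by $x_0$, give
$$(S_{2\rho},z_0)\rightsquigarrow(S_\rho,I+x_0)\rightsquigarrow(S_{B+2},I+x_0).$$
So in an arbitrarily short time we can bring $z_0$ arbitrarily close to $I+x_0$ on $S_{B+2}$. Its mean height is still zero. Lemma 11, translated by $x_0$ and applied with $x_1=-x_0$, then brings it exactly to $I$. ∎

*Proof of Corollary 3.* We use the original coordinates, since Lemmas 6 and 7 do not depend on the normalization of §3.3. The trajectory of Theorem 2 is a balanced family $X_\theta=z(\theta T)$. Choose $\rho$ as in Lemma 7, so small that all the sets $X_\theta(\overline{S_\rho})$ lie in a compact subset of $S_b$.

Take $\eta$ from Lemma 6, with $D=S_\rho$, $D'=S_{\rho/2}$, and a tolerance small enough to give accuracy $\varepsilon$ in $C^k$. Take $g$ from Lemma 7 with error $\eta/2$. By (7), the densities of $g$ are trigonometric polynomials of bounded degree without constant term.

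Replace the integrals in (5) by Riemann sums over the two arrays. The intensities on each array sum to zero once $N_c$ exceeds that degree. The resulting fields converge to $g$ on compact subsets of $S_b$, uniformly in $\theta$ and in the offsets of the arrays. For all large $N_c$, Lemma 6 therefore applies with $\tau=\min(\eta,T)$. ∎

## 6. Discussion and Conclusions

Our main finding is that continuous distributions of sinks/sources on two lines give complete control of embedded analytic vortex sheets, subject only to conservation of mean height. This extends the controllability result of Protas & Sakajo (2018) from finitely many linear modes to the full nonlinear equation, with initial and final states of any amplitude.

The second finding is that the nonlinearity is what makes this possible. In the linearized system, the actuators' authority over the $n$th mode decays like $e^{-nb}$, and Proposition 1(b) turns this into a threshold of analyticity. A strong redistribution of circulation stretches part of the sheet and carries the nearby complex singularities beyond the actuators. The actuation can then cancel them exactly, wherever the two lines are placed.

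The result has limitations. The controls are open-loop and may be very large, and we make no claim about robustness or feedback. Exact steering uses both lines along their whole length, while for finite arrays we prove only approximate steering. We leave open whether exact nonlinear control is possible from a short slot, or from finitely many point actuators. Proposition 1(c) shows that the latter could not be obtained by linearizing about the flat sheet.

## Appendix. Proof of Lemma 5

After rescaling, we may assume that $s_0=0$, $\delta=\tau=1$, $L\le1/64$ and $8M\le R$. Define the iterates
$$u_0=0,\qquad u_{k+1}(t)=\int_0^tF(t',u_k(t'))\,dt'.$$
For $s,t\in[0,1]$, put
$$d_k(t,s)=s-\tfrac12(1-2^{-k})-\tfrac t4,\qquad\mu_k=\sup_{d_k>0}d_k(t,s)\,\|u_{k+1}(t)-u_k(t)\|_s.$$
Then $\mu_0\le M$. Suppose that $\mu_j\le4^{-j}M$ for all $j\le k$. Where $d_{k+1}>0$, we have $d_j\ge2^{-j-2}$ for $j\le k$, so
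$$\|u_{k+1}(t)\|_s\le\sum_{j\le k}2^{j+2}4^{-j}M\le8M\le R.$$
Thus $u_{k+2}$ is defined in this region.

At each time $t'\le t$, use the Lipschitz bound between the levels $s-\frac12d_{k+1}(t',s)$ and $s$. This gives
$$\|u_{k+2}(t)-u_{k+1}(t)\|_s\le\int_0^t\frac{4L\mu_k}{d_{k+1}(t',s)^2}\,dt'\le\frac{16L\mu_k}{d_{k+1}(t,s)}.$$
Hence $\mu_{k+1}\le\mu_k/4$, which closes the induction.

Since $d_k(t,7/8)\ge1/8$, the iterates converge uniformly in $\|\cdot\|_{7/8}$, to a limit of norm at most $8M$. The limit satisfies the integral equation in $\|\cdot\|_1$, and is therefore a $C^1$ solution. ∎
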